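# A DIRECT PROOF OF SOLVABILITY AND CONVERGENCE FOR A SYSTEM OF NONLINEAR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cho, Fang, Huang and Hwang studied a pair of variational inequalities in Hilbert spaces whose mappings are Lipschitz continuous and strongly monotone in their own variables. Under a smallness condition on the coupling, they proved that the solution exists, is unique and is the limit of the Mann iterates. After correcting a misprint in that condition, we give a self-contained proof in which one telescoping inequality yields existence and convergence together. No fixed point theorem is used.

2020 Mathematics Subject Classification: 49J40, 47J25.

Key words and phrases: system of variational inequalities, resolvent operator, Mann iteration, residual.

## 1. Introduction

Coupled variational inequalities describe equilibria in which the problem solved by one unknown depends on another, as happens in noncooperative games. The basic questions are whether a solution exists and how it can be computed.

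Kassay and Kolumbán [6] obtained solutions of such a system from Ky Fan's lemma. Cho, Fang, Huang and Hwang [2] added convex functionals and proved unique solvability and convergence of the Mann algorithm under monotonicity, Lipschitz and smallness conditions. Verma [10] and Zhao, Xia, Pang and Zhang [11] treated related systems by projection methods. For weakly coupled games in finite dimensions, Sharma [9] used a weighted inner product to pass to a single strongly monotone inequality.

In what follows, $A$ and $B$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. The functionals $\varphi:H_1\to\mathbb R\cup\{+\infty\}$ and $\psi:H_2\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and equal $+\infty$ outside $A$ and $B$, respectively. Given $F:A\times B\to H_1$ and $G:A\times B\to H_2$, we seek $(a,b)\in A\times B$ such that

$$
\begin{cases}
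\langle F(a,b),x-a\rangle+\varphi(x)-\varphi(a)\ge0, & x\in H_1,\\
\langle G(a,b),y-b\rangle+\psi(y)-\psi(b)\ge0, & y\in H_2.
\end{cases}\tag{1.1}
$$

The main problem of [2] is the case $A=H_1$, $B=H_2$. When $\varphi$ and $\psi$ are the indicator functions of $A$ and $B$, the system becomes

$$
\begin{cases}
\langle F(a,b),x-a\rangle\ge0, & x\in A,\\
\langle G(a,b),y-b\rangle\ge0, & y\in B.
\end{cases}\tag{1.2}
$$

Our aim is a simpler proof of Theorems 3.1 and 4.1 of [2]. The simplest earlier method known to us is the one used there, and it has two stages. First the contraction principle, applied in a suitably normed product space, produces a solution. Then the Mann iterates are compared with that solution, and a lemma on real sequences gives their convergence. Reducing the system to a single inequality does not remove a stage: it passes the first one to the existence theorem of Lions and Stampacchia [7] and leaves the second to be done.

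We need only one stage. Every step of the algorithm lowers the residual by at least a fixed fraction of the length of the step. Hence the iterates travel a finite distance, and their limit is the solution. The contraction principle with its auxiliary Picard sequence, the product norm, the comparison with a known solution and the sequence lemma are all dropped. Their replacement is about as long as a proof of the contraction principle alone. At no extra cost, it allows the two unknowns to have different relaxation parameters in $[0,1]$, provided that each sequence of parameters has infinite sum.

The simplification lies in this arrangement, and the ingredients are not new. We keep, and prove, the standard Lipschitz estimate [2, (3.9)], which is of the kind used in [7]. Bounding the length of an orbit by the decrease of a potential is the idea behind Caristi's theorem [1], and the residual is the usual potential for a contraction. The behavior of the residual along a segment was used by Ishikawa [5] and Clarke [3]. For diagonally dominant linear systems, Frommer and Szyld [4] analyze relaxation through weighted sums of absolute residuals.

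Section 2 contains the hypotheses and two standard lemmas. The main argument is in Section 3, and Section 4 specializes it to the Mann algorithm.

## 2. Preliminaries

Let $H$ denote a real Hilbert space.

DEFINITION 2.1. Let $r,s>0$. A mapping $M$ from a subset of $H$ into $H$ is *$r$-strongly monotone* if $\langle Mx-My,x-y\rangle\ge r\|x-y\|^2$ on its domain. A mapping $M$ between subsets of Hilbert spaces is *$s$-Lipschitz* if $\|Mx-My\|\le s\|x-y\|$ on its domain.

DEFINITION 2.2. Let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\rho>0$. The *resolvent* $J_f^\rho=(I+\rho\,\partial f)^{-1}$ sends $w\in H$ to the point $p$ with $w-p\in\rho\,\partial f(p)$. Written out, this means that $f(p)<\infty$ and

$$
\langle p-w,x-p\rangle+\rho f(x)-\rho f(p)\ge0,\qquad x\in H.\tag{2.1}
$$

For the indicator function of a nonempty closed convex set $K$, the resolvent is the projection $P_K$.

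We use the following hypotheses.

**(C1)** For all $(u,v)\in A\times B$, the mapping $F(\cdot,v)$ is $r_1$-strongly monotone and $s_1$-Lipschitz, $G(u,\cdot)$ is $r_2$-strongly monotone and $s_2$-Lipschitz, $F(u,\cdot)$ is $\tau$-Lipschitz, and $G(\cdot,v)$ is $\xi$-Lipschitz.

**(C2)** The constants $\rho,\beta>0$ satisfy $\theta_1+\beta\xi<1$ and $\theta_2+\rho\tau<1$, where

$$
\theta_1=\sqrt{1-2\rho r_1+\rho^2s_1^2},\qquad \theta_2=\sqrt{1-2\beta r_2+\beta^2s_2^2}.
$$

These are the hypotheses used in the proofs of [2]. The displayed condition (3.1) of that paper has $r_1$ in place of $r_2$ in $\theta_2$. Remark 3.1 below shows that this misprint must be corrected.

The first lemma is due to Moreau [8]. It is needed even to define the algorithm, and [2] takes it as known. We include the classical proof so that nothing is assumed.

LEMMA 2.1. *In the setting of Definition 2.2, $J_f^\rho$ is well defined on $H$ and is $1$-Lipschitz.*

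*Proof.* Suppose that $(w,p)$ and $(w',p')$ satisfy (2.1). Testing at $x=p'$ and $x=p$, respectively, and adding gives $\|p-p'\|^2\le\langle w-w',p-p'\rangle$. This proves uniqueness and the Lipschitz bound.

For existence, choose $x_0$ with $f(x_0)<\infty$ and $\eta>0$ such that $f(x)\ge f(x_0)-1$ whenever $\|x-x_0\|\le\eta$. By convexity, $f(x)\ge f(x_0)-1-\|x-x_0\|/\eta$ on $H$. So $E(x)=2\rho f(x)+\|x-w\|^2$ has a finite infimum $m$. For $0<t<1$,

$$
m\le E(tx+(1-t)y)\le tE(x)+(1-t)E(y)-t(1-t)\|x-y\|^2.
$$

With $t=1/2$ this shows that a minimizing sequence is Cauchy. Its limit $p$ has $E(p)=m$ by lower semicontinuity. Now put $y=p$, subtract $m$, divide by $t$ and let $t\to0$. We get $E(x)-E(p)-\|x-p\|^2\ge0$, which is (2.1) multiplied by $2$. □

Define $T:A\times B\to A$ and $S:A\times B\to B$ by

$$
T(u,v)=J_\varphi^\rho[u-\rho F(u,v)],\qquad S(u,v)=J_\psi^\beta[v-\beta G(u,v)].
$$

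For $f=\varphi$, $p=a$ and $w=a-\rho F(a,b)$, inequality (2.1) is the first line of (1.1) multiplied by $\rho$. The second line is obtained in the same way. Thus (1.1) says exactly that

$$
T(a,b)=a,\qquad S(a,b)=b.\tag{2.2}
$$

LEMMA 2.2. *Under* (C1) *and* (C2), *for all $(u,v),(u',v')\in A\times B$,*

$$
\begin{aligned}
\|T(u,v)-T(u',v')\|&\le\theta_1\|u-u'\|+\rho\tau\|v-v'\|,\\
\|S(u,v)-S(u',v')\|&\le\beta\xi\|u-u'\|+\theta_2\|v-v'\|.
\end{aligned}\tag{2.3}
$$

*Proof.* Put $h=u-u'$ and $g=F(u,v)-F(u',v)$. By Lemma 2.1 and (C1), the first left side is at most $\|h-\rho g\|+\rho\tau\|v-v'\|$, and

$$
\|h-\rho g\|^2=\|h\|^2-2\rho\langle g,h\rangle+\rho^2\|g\|^2\le\theta_1^2\|h\|^2.
$$

The second line follows by symmetry. □

## 3. Existence and uniqueness of the solution

We now obtain the solution as the limit of the algorithm itself.

THEOREM 3.1. *Assume* (C1) *and* (C2). *Then* (1.1) *has exactly one solution $(a,b)$. Moreover, if $\lambda_n,\mu_n\in[0,1]$ and $\sum\lambda_n=\sum\mu_n=\infty$, then for every $(a_0,b_0)\in A\times B$ the sequence*

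$$
\begin{cases}
a_{n+1}=(1-\lambda_n)a_n+\lambda_nT(a_n,b_n),\\
b_{n+1}=(1-\mu_n)b_n+\mu_nS(a_n,b_n)
\end{cases}\tag{3.1}
$$

*converges strongly to $(a,b)$.*

*Proof.* Let $\delta=1-\max\{\theta_1+\beta\xi,\ \theta_2+\rho\tau\}>0$. Take any sequence (3.1) as in the statement. It stays in $A\times B$ by convexity. Denote its residuals and step lengths by

$$
\begin{aligned}
d_n&=\|T(a_n,b_n)-a_n\|, & x_n&=\|a_{n+1}-a_n\|=\lambda_nd_n,\\
e_n&=\|S(a_n,b_n)-b_n\|, & y_n&=\|b_{n+1}-b_n\|=\mu_ne_n.
\end{aligned}
$$

The point $a_{n+1}$ lies on the segment from $a_n$ to $T(a_n,b_n)$, so its distance from $T(a_n,b_n)$ is $d_n-x_n$. Likewise $\|S(a_n,b_n)-b_{n+1}\|=e_n-y_n$. The triangle inequality and (2.3) give

$$
d_{n+1}\le d_n-x_n+\theta_1x_n+\rho\tau y_n,\qquad
e_{n+1}\le e_n-y_n+\beta\xi x_n+\theta_2y_n.
$$

Adding these, we obtain

$$
\delta(x_n+y_n)\le(d_n+e_n)-(d_{n+1}+e_{n+1}).\tag{3.2}
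$$

The right side telescopes, so $\sum(x_n+y_n)<\infty$. Hence $(a_n,b_n)$ converges to some $(a,b)\in A\times B$, and $d_n\to\|T(a,b)-a\|$ by (2.3). This limit is zero, because $\sum\lambda_nd_n<\infty$ while $\sum\lambda_n=\infty$. In the same way $S(a,b)=b$. By (2.2), $(a,b)$ solves (1.1).

If $(a',b')$ is any solution, then (2.2) and the sum of the two lines of (2.3) give $\delta(\|a-a'\|+\|b-b'\|)\le0$. So the solution is unique. □

Taking $A=H_1$ and $B=H_2$ gives [2, Theorem 3.1]. Taking indicator functions gives the next statement, which is [2, Theorem 3.2].

THEOREM 3.2. *Under* (C1) *and* (C2), *the problem* (1.2) *has exactly one solution.*

REMARK 3.1. With $r_1$ in place of $r_2$ in $\theta_2$, these theorems would be false. Let $A=B=H_1=H_2=\mathbb R$, $\varphi=\psi=0$, $F(u,v)=u-v/2$ and $G(u,v)=v/4-u/2$. Then (C1) holds with $r_1=s_1=1$, $r_2=s_2=1/4$ and $\tau=\xi=1/2$. For $\rho=1$ and $\beta=1/2$, the left sides of the misprinted condition are $1/4$ and $5/8$. Yet every pair $(t,2t)$ solves (1.1).

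## 4. The Mann algorithm and its convergence

The convergence theorems of [2] require no further estimate.

THEOREM 4.1. *Assume* (C1) *and* (C2). *Let $\alpha_n\in[0,1]$ satisfy $\sum(1-\alpha_n)=\infty$, as is the case when $\limsup\alpha_n<1$. For every $(a_0,b_0)\in A\times B$, the sequence*

$$
\begin{cases}
a_{n+1}=\alpha_na_n+(1-\alpha_n)J_\varphi^\rho[a_n-\rho F(a_n,b_n)],\\
b_{n+1}=\alpha_nb_n+(1-\alpha_n)J_\psi^\beta[b_n-\beta G(a_n,b_n)]
\end{cases}\tag{4.1}
$$

*converges strongly to the unique solution of* (1.1).

*Proof.* Take $\lambda_n=\mu_n=1-\alpha_n$ in Theorem 3.1. □

This contains [2, Theorem 4.1]. For indicator functions it reads as follows, and contains [2, Theorem 4.2].

THEOREM 4.2. *Under the assumptions of Theorem 4.1, the sequence* (4.1) *with $P_A$ and $P_B$ in place of the resolvents converges strongly to the unique solution of* (1.2).

REMARK 4.1. The rate of convergence is not lost. Put $R_n=d_n+e_n$. For (4.1) we have $x_n+y_n=(1-\alpha_n)R_n$. Hence (3.2) and its sum from $n$ onward give

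$$
R_{n+1}\le\bigl(1-\delta(1-\alpha_n)\bigr)R_n,\qquad \|a_n-a\|+\|b_n-b\|\le R_n/\delta.
$$

The factor $1-\delta(1-\alpha_n)$ is the same as in [2, (4.6)].
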